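# Low Dimensional Spectra in Deep Learning Without Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a trained $K$-class network typically has a bulk near zero and about $K^2$ outliers, of which about $K$ stand above the rest. Existing derivations treat linear or shallow models, or special configurations such as exact deep neural collapse (DNC). We derive this spectrum for nonlinear networks of any depth from one property of the data: each class satisfies concentration of measure in dimension $d$. With $N$ samples and $p$ parameters, the within-class part of the Gauss–Newton matrix has norm $\tilde O(1/d+p/(Nd))$, simultaneously over any bounded set of parameters on which the logit gradients are Lipschitz. The bound therefore holds for every optimizer that stays in such a set. It covers the overparameterized range $N\ll p\ll Nd$, whose upper end is sharp. It follows that every such network that fits its labels under squared loss has exactly $K^2$ Hessian outliers. Under cross-entropy we obtain the outliers, mini-bulk and bulk, and the alignment of the gradient with the top eigenspace. We verify the regularity hypothesis for smooth deep networks at global minima and along feature-learning SGD, and give a computable version for ReLU. Finally, we show that neural collapse is neither necessary nor, however closely it is approached, sufficient for this spectrum.

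## 1 Introduction

The curvature of a trained classifier is concentrated in a few directions. Sagun et al. (2017) found that the number of large Hessian eigenvalues tracks the number of classes $K$. Papyan (2019, 2020) found a second group beneath them, the mini-bulk, which brings the total to about $K^2$. His measurements attribute the outliers to class means of logit gradients, and the bulk to fluctuations around those means. Gur-Ari et al. (2018) observed that the gradient lies mostly in the top eigenspace.

The same networks often exhibit neural collapse, in which the features of each class contract to a point (Papyan et al., 2020). Garrod and Keating (2024) proposed that collapse across layers is the source of these spectra. They computed the Hessian, gradients and weights at DNC in the deep unconstrained feature model (UFM) and found exactly $K^2$ nonzero eigenvalues. That model has no input data, and its layers act linearly at the solutions considered.

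For a nonlinear network on actual inputs, the main question remains. Why are the within-class fluctuations of the gradients spectrally small? They need not be small in norm, because early layers do not collapse. Nor can they be treated as independent noise, because the network has more parameters than samples and was fitted to those samples.

### 1.1 Contributions

We answer this question for data whose classes satisfy concentration of measure.

**The Bulk Is Small Throughout Parameter Space.** One event on the data controls the within-class part of the Gauss–Newton matrix at all regular parameters at once (Theorem 3.1). The architecture is arbitrary.

**Fitting the Labels Produces the Outliers.** Under squared loss there are exactly $K^2$ outliers, spanned by class-mean gradients (Theorem 3.2). Under cross-entropy with error probability $\varepsilon$, we obtain levels $\varepsilon/K$ and $\varepsilon/K^2$ above the bulk, together with gradient alignment (Theorems 3.3 and 3.4).

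**The Law Holds for Deep Nonlinear Networks.** We prove width-independent regularity bounds for smooth and ReLU networks (Theorems 4.1 and 4.2). For smooth activations, we show that the required regularity holds at global minima with weight decay, and along SGD from Gaussian initialization in the feature-learning scaling (Theorems 4.3 and 4.4).

**Collapse Is Neither Necessary Nor Sufficient.** The full hierarchy occurs in networks with no collapsed layer. Networks arbitrarily close to exact DNC can have arbitrarily many outliers (Theorem 5.1).

### 1.2 Related Works

The closest rigorous results are those of Ben Arous et al. (2024, 2025). They establish outliers, a mini-bulk and SGD alignment for one- and two-layer networks on Gaussian mixtures. They also find exact limiting spectra when the loss depends on boundedly many linear projections of the input. Their analysis already exploits the small operator norm of Gaussian noise. We give bounds instead of exact limits, but allow any depth, growing width, non-Gaussian classes and $p\gg N$, and we treat the full training Hessian.

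Fort and Ganguli (2019) postulate a random model for the within-class fluctuations. Theorem 3.1 proves the spectral smallness that such a model is designed to supply. Arjevani (2026) derives eigenvalue clusters by perturbing highly symmetric reference configurations. Other analyses cover linear networks (Deng et al., 2026; Singh et al., 2026), generalized linear models (Liao and Mahoney, 2021) and the kernel regime (Fan and Wang, 2020).

The data assumption, the union bound that gives the scale $Nd$, and the bump construction in Theorem 5.1(iii) are adapted from the law of robustness of Bubeck and Sellke (2021). They apply these ideas to network outputs, while we apply them to gradients. Concentrated vectors were proposed as a model of realistic data by Seddik et al. (2020). The use of sup norms of backpropagated vectors to control curvature is due to Liu et al. (2020).

## 2 Background

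There are $K\ge2$ classes with $n$ samples each, and $N=Kn$. The inputs $x_i$ lie in the unit ball of $\mathbb R^d$. They are independent, and identically distributed within each class. Sample $i$ has class $c(i)$ and label $y_i$, which is one-hot unless stated otherwise. We write $\mathrm{Av}$ for an average, $\|\cdot\|$ for the Euclidean or operator norm, and $\lambda_j$ for the $j$th largest eigenvalue.

The network is $f(x;\theta)\in\mathbb R^K$, with $\theta\in\mathbb R^p$ and $p\ge K^2$. The loss is $\mathcal L=\mathrm{Av}_i\,\ell(f(x_i;\theta),y_i)$. Let $r_i$ and $Q_i$ be the gradient and Hessian of $\ell$ in its first argument. We consider two losses.

- **MSE:** $\ell=\frac12\|f-y\|^2$, so $r_i=f(x_i)-y_i$ and $Q_i=I$.
- **Cross-entropy (CE):** $\ell=-\alpha^{-2}\sum_ky_k\log\pi_k$, with $\pi=\mathrm{softmax}(\alpha f)$ and logit scale $\alpha\ge1$. Then $r_i=(\pi_i-y_i)/\alpha$ and $Q_i=\mathrm{diag}(\pi_i)-\pi_i\pi_i^T$.

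The factor $\alpha^{-2}$ only fixes units. For ReLU networks, increasing $\alpha$ is equivalent to scaling up all the weights.

**Deep Learning Spectra:** Let $J_i\in\mathbb R^{K\times p}$ have rows $\nabla_\theta f_k(x_i)$. Omitting regularization,
$$\mathrm{Hess}=G+E,\qquad G=\mathrm{Av}_i\,J_i^TQ_iJ_i,\qquad E=\mathrm{Av}_i\sum_k r_{ik}\nabla_\theta^2f_k(x_i).$$
With $S=\max_{i,k}\|\nabla^2_\theta f_k(x_i)\|$, we have
$$\|E\|\le S\,\mathrm{Av}_i\|r_i\|_1.\tag{1}$$

Let $\bar J_c=\mathrm{Av}_{i\in c}J_i$, and stack these blocks into $\mathcal J\in\mathbb R^{K^2\times p}$. The rows of $\mathcal J$ are the class-mean gradients. Its singular values are $s_1\ge\dots\ge s_{K^2}=:s$. The within-class fluctuation is measured by
$$\delta(\theta)^2=\big\|\mathrm{Av}_i\,(J_i-\bar J_{c(i)})^T(J_i-\bar J_{c(i)})\big\|.$$

**Gradient Descent Alignment:** We write $f_{\rm top}(j)$ for the fraction of $\|\nabla\mathcal L\|^2$ that lies in the span of the top $j$ eigenvectors of $\mathrm{Hess}$.

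**Neural Collapse:** A layer has DNC structure if its within-class covariance $\Sigma_W$ vanishes, its class means are orthogonal with equal norms, and the rows of its outgoing weight matrix lie in their span. We write $\Sigma_B$ for the between-class covariance.

**The Data Model:** Throughout, every class satisfies the following condition for some $\sigma\in(0,1]$.

**Definition 2.1.** A random input $x$ is *$\sigma$-concentrated* if every 1-Lipschitz real function $F$ satisfies $\mathbb E\,e^{t(F(x)-\mathbb EF(x))}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

The standard high-dimensional examples have $\sigma^2=O(1/d)$, although two samples of one class are at distance of order one. Appendix A discusses the assumption.

## 3 Low Dimensional Spectra in General Networks

We first bound $\delta$ uniformly in $\theta$. The other results of this section are deterministic and convert that bound into statements about spectra. Proofs are in Appendix B.

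### 3.1 The Bulk

**Theorem 3.1.** *Let $\Theta$ be a fixed subset of a ball of radius $R$ in $\mathbb R^p$. Suppose that for all $k$, all $x,x'$ in the unit ball and all $\theta,\theta'\in\Theta$,*
$$\|\nabla_\theta f_k(x;\theta)-\nabla_\theta f_k(x';\theta')\|\le A\|x-x'\|+D\|\theta-\theta'\|.$$
*Then, with probability at least $1-e^{-p}$, simultaneously for all $\theta\in\Theta$,*
$$\delta^2+\frac1K\|\mathcal J-\mathbb E\mathcal J\|^2\le CKA^2\sigma^2\Big(1+\frac pN\log\Big(2+\frac{RD}{\sigma A}\Big)\Big),$$
*where $C$ is an absolute constant and $\mathbb E\mathcal J$ is computed at fixed $\theta$.*

For $\sigma^2=O(1/d)$ and bounded $K,A$, the right side is $\tilde O(1/d+p/(Nd))$. The parameters may depend on the training set in any way. The second term on the left shows that training and test data have nearly the same class-mean gradients.

Collapse asks for the *trace* of a within-class covariance to be small. A spectral gap needs only its *operator norm* to be small, and in high dimension the two can differ by a factor of order $d$.

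### 3.2 Hessian Spectra

We say that the network has a *linear readout* if $f=Wh(x;\bar\theta)$ with $\theta=(W,\bar\theta)$. The feature map $h$ is arbitrary.

**Theorem 3.2.** *Consider MSE loss and a linear readout, and put $\omega=\delta^2+S\sqrt{2K\mathcal L}$. Then*
$$\|\mathrm{Hess}-K^{-1}\mathcal J^T\mathcal J\|\le\omega,$$
*so $|\lambda_j(\mathrm{Hess})|\le\omega$ for $j>K^2$. If $\mathcal L\le1/(8K)$, then*
$$\lambda_{K^2}(\mathrm{Hess})\ge\frac1{4K\|W\|^2}-\omega.$$
*A unit eigenvector with eigenvalue $\nu>0$ is within $\omega/\nu$ of the span of the class-mean gradients. The same statements hold for $G$ with $\omega=\delta^2$.*

Concentration thus allows at most $K^2$ outliers, and fitting the labels forces at least $K^2$. The result concerns the Hessian in all parameters at finite depth.

### 3.3 Hessian Cross-Class Structure

Under CE the spectrum depends on the predicted probabilities. We consider confident networks whose remaining probability is spread over the wrong classes: for some $\varepsilon>0$ and $\kappa\ge1$,
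$$\frac{\varepsilon}{\kappa K}\le\mathrm{Av}_{i\in c}\,\pi_{ik}\le\frac{\kappa\varepsilon}K\quad(k\ne c),\qquad \max_i\,(1-\pi_{i,c(i)})\le\kappa\varepsilon\le\frac12.\tag{2}$$

**Theorem 3.3.** *Consider CE loss, assume (2), and put $\omega=2\kappa\varepsilon\delta^2+\|E\|$.*

*(i) Outliers:*
$$\lambda_K(\mathrm{Hess})\ge\frac{s^2\varepsilon}{4\kappa K}-\omega.$$

*(ii) Mini-bulk: for $1\le j\le K(K-2)$,*
$$\frac{s^2\varepsilon}{4\kappa K^2}-\omega\le\lambda_{K+j}(\mathrm{Hess})\le\frac{2\kappa s_j^2\varepsilon}{K^2}+2\omega.$$

*(iii) Bulk: $|\lambda_j(\mathrm{Hess})|\le\omega$ for $j>K(K-1)$.*

*A unit eigenvector with eigenvalue $\nu>\omega$ is within $3\sqrt{\omega/\nu}$ of the span of the class-mean gradients. Moreover:*

*(a) For one-hot labels, $\omega\le2\kappa\varepsilon(\delta^2+S/\alpha)$.*

*(b) Suppose the network fits the smoothed labels $y_i=(1-\varepsilon)e_{c(i)}+\frac\varepsilon K\mathbf 1$ exactly, with $\varepsilon\le\frac12$. Then (2) holds with $\kappa=1$, and $\omega=2\varepsilon\delta^2$. If the readout is linear and one coordinate of $h$ equals 1 (an output bias), then $s^{-2}\le1+(\alpha\|W\|/\gamma)^2$, where $\gamma=\log(1+K(1-\varepsilon)/\varepsilon)$.*

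The total is $K(K-1)$ because softmax ignores a common shift of the logits. Suppose that $\kappa$ is bounded and $\omega\ll s^2\varepsilon/K^2$. If $s_1/s$ is bounded, then exactly $K$ eigenvalues exceed the mini-bulk by a factor of order at least $K$. This is Papyan's hierarchy.

A weaker hierarchy needs no conditioning assumption. If $\|\nabla_\theta f_k(x_i)\|\le A_0$ for all $i,k$, then
$$s_j^2\le\|\mathcal J\|_F^2/j\le K^2A_0^2/j.\tag{3}$$
For $s$ and $A_0$ of order one, there are then $\Theta(K)$ eigenvalues at or above the scale $\varepsilon/K$, and $\Theta(K^2)$ at the scale $\varepsilon/K^2$. This is consistent with the $2K-1$ large eigenvalues in the symmetric example of Arjevani (2026).

### 3.4 Gradient Alignment with Outlier Eigenspace

**Theorem 3.4.** *Consider CE loss with one-hot labels. Assume (2), $s>0$ and $\delta\le s/(6\kappa^2\sqrt K)$. For $1\le j\le K(K-1)$,*
$$1-f_{\rm top}(K+j-1)\le\frac{64\kappa^4}{s^2}\Big(\frac{s_j^2}K+3K\Big(\delta^2+\frac S\alpha\Big)\Big).$$

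Suppose the last term is negligible. When $s_1/s$ is bounded, the top $K$ eigenvectors carry all but $O(1/K)$ of the gradient, as Gur-Ari et al. observed. In general, (3) shows that the top $(t+1)K$ eigenvectors carry all but $O(A_0^2/(s^2t))$ of it.

## 4 Low Dimensional Spectra in Deep Smooth and ReLU Networks

We now bound $\delta$ and $S$ for fully connected networks of depth $L\ge2$ and arbitrary widths:
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l),\qquad f=z_L.$$
The activation is either ReLU or *smooth*, meaning that $\phi\in C^2$, $\phi(0)=0$, $|\phi'|\le1$ and $|\phi''|\le\beta$. For ReLU we set $\phi'(0)=0$, and consider the Hessian only where no training pre-activation vanishes.

For each output $k$, backpropagation gives
$$b_L=e_k,\qquad a_l=W_{l+1}^Tb_{l+1},\qquad b_l=\phi'(z_l)\odot a_l,\qquad\nabla_{W_l}f_k=b_lh_{l-1}^T.$$
For $B\ge1$, define
$$\Theta_B=\{\theta:\|W_l\|\le B\text{ for all }l\},\qquad\Delta^2=\sigma^2\Big(1+\frac pN\log\Big(2+\frac p\sigma\Big)\Big).$$
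Proofs are in Appendix C.

### 4.1 The Bulk

ReLU gradients are discontinuous in $x$. In the usual scaling of wide smooth networks, $\beta$ grows with the width. Theorem 3.1 is not directly useful in either case, so we compare backpropagation with a clipped version.

Let $\mathrm{clip}(a,u)$ be the point of $[-u,u]$ nearest to $a$. For $\Lambda\ge1$, put
$$\Gamma(z,a)=\begin{cases}\mathrm{clip}(a,\Lambda z_+)&\text{for ReLU},\\ \phi'(z)\,\mathrm{clip}(a,\Lambda/\beta)&\text{for smooth }\phi.\end{cases}$$
Applying $\Gamma$ entrywise, define the *clipping defect* by
$$\eta_\Lambda(\theta)^2=\max_k\,\mathrm{Av}_i\sum_{l<L}\|b_l-\Gamma(z_l,a_l)\|^2.$$
It can be computed from $K$ backward passes over the training set.

**Theorem 4.1.** *Fix $B,\Lambda\ge1$. With probability at least $1-e^{-p}$, simultaneously for all $\theta\in\Theta_B$,*
$$\delta\le C\sqrt K\,\big(\Lambda\Delta+\eta_\Lambda(\theta)\big).$$
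*Also, $S\le C$ for ReLU, and $S\le C(1+\beta\max_{i,k,l}\|a_l\|_\infty)$ for smooth $\phi$. The constant $C$ depends only on $B$ and $L$.*

For smooth $\phi$, the defect vanishes whenever $\beta\|a_l\|_\infty\le\Lambda$ for all $i,k,l$. In particular, it vanishes on all of $\Theta_B$ for $\Lambda=1+\beta B^L$.

For ReLU, only neurons with $0<z<|a|/\Lambda$ contribute. Suppose the widths are $m$ and $\|a_l\|_\infty=O(m^{-1/2})$. Suppose also that, for each $u>0$, a fraction $O(u)$ of the pre-activations lie in $(0,u/\sqrt m)$. Then $\eta_\Lambda^2=O(1/\Lambda)$, and for $\Delta\le1$ the choice $\Lambda=\Delta^{-2/3}$ gives $\delta^2=O(K\Delta^{2/3})$. Theorem 5.1(ii) shows that the defect term cannot be dropped.

### 4.2 Eigenvectors and Weight Spectra

Let $\mu_c^{(l)}=\mathrm{Av}_{i\in c}h_l$, and let $P_l$ be the projection onto the span of these means. Let $\bar b^{(l)}_{ck}$ be the class-$c$ mean of $b_l$ for output $k$.

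**Theorem 4.2.** *On the event of Theorem 4.1, for all $\theta\in\Theta_B$ and $1\le l\le L$,*
$$\big\|\mathrm{Av}_{i\in c}\nabla_{W_l}f_k-\bar b_{ck}^{(l)}\mu_c^{(l-1)T}\big\|_F\le C\sqrt K\Delta,\qquad\big\|\nabla_{W_l}\mathcal L\,(I-P_{l-1})\big\|_F\le C\Delta\,(\mathrm{Av}_i\|r_i\|^2)^{1/2}.$$

This needs no control of the defect. The first bound shows that the outlier eigenvectors are built, layer by layer, from Kronecker products of means. It extends the formula $\mu_k^{(l)}\otimes\mu_c^{(l-1)}$ of Garrod and Keating beyond DNC, with a mean backpropagated vector as the first factor.

The second bound controls the weights. If $\nabla\mathcal L+\lambda\theta=0$, then $W_l$ is within $C\Delta(\mathrm{Av}_i\|r_i\|^2)^{1/2}/\lambda$ of a matrix of rank at most $K$.

### 4.3 The Full Hessian at Global Minima

**Theorem 4.3.** *Let $\phi\not\equiv0$ be smooth, and let all widths be at least $K$. Suppose that the matrix of population class means of the inputs has $K$th singular value at least $s_0>0$. There are $c,C,\lambda_0>0$, depending only on $K,L,\phi,s_0$, with the following property. If $\Delta^2\le\lambda\le\lambda_0$, then with probability at least $1-2e^{-p}$ every global minimizer of the MSE objective $\mathcal L+\frac\lambda2\|\theta\|^2$ satisfies*
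$$\lambda_{K^2}(\mathrm{Hess})\ge c,\qquad|\lambda_j(\mathrm{Hess})|\le C\sqrt\lambda\quad(j>K^2).$$

This is an end-to-end counterpart of the full-Hessian theorem of Garrod and Keating. It needs no unconstrained features, linear layers or depth limit, and it assumes nothing about the minimizer.

### 4.4 Training from Random Initialization

Let all hidden widths equal $m\ge\max(d,K)$, and initialize all weights independently from $\mathcal N(0,1/m)$. Take $\phi(z)=m^{-1/2}\phi_0(m^{1/2}z)$ for a fixed smooth $\phi_0$, such as $\tanh$. Train by
$$\theta_{t+1}=\theta_t-\tau_t\big(\nabla\mathcal L_{\mathcal B_t}(\theta_t)+\lambda\theta_t\big),\qquad0\le\tau_t,\lambda\le\bar\tau,$$
where the step sizes and mini-batches $\mathcal B_t$ are independent of the initialization.

For MSE, and for CE with $\alpha=1$, this is the maximal-update scaling of Yang and Hu (2021). The arguments of $\phi_0$ are of order one, and features move by order one in every layer.

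**Theorem 4.4.** *Fix $K,L,T,\bar\tau,\phi_0$ and $q$, and let $N\le m^q$. There is a constant $C$ such that, for either loss, any $\alpha\ge1$ and all large $m$, the following holds with probability at least $1-1/m$. For all $t\le T$,*
$$\theta_t\in\Theta_C,\qquad\delta(\theta_t)\le(\log m)^C\Delta,\qquad S(\theta_t)\le(\log m)^C.$$

For example, let $m=d$, $\sigma^2=O(1/d)$ and $N\asymp d^{3/2}$. Then $p/N\to\infty$, while $\delta^2=\tilde O(d^{-1/2})$. Under MSE, $G$ has exactly $K^2$ non-vanishing eigenvalues at every step with $\mathcal L\le1/(8K)$. Under CE, Theorem 3.3 applies to the full Hessian at every step satisfying (2), with $\omega\le\kappa\varepsilon\,\tilde O(d^{-1/2}+1/\alpha)$.

## 5 The Roles of Collapse and Overparameterization

Our examples use the inputs $x=(\frac12e_c,\xi)$ for class $c$, with $\xi$ uniform on the sphere of radius $\frac12$ in $\mathbb R^{d-K}$. For fixed $K$ and large $d$, these classes have $\sigma^2=O(1/d)$.

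**Theorem 5.1.** *Each statement holds with probability tending to one in the stated limit.*

*(i) Collapse is not necessary. For every $L\ge2$ there is a tanh network with $f(x_i)=y_i$ such that, as $\Delta\to0$, every hidden layer has*
$$\mathrm{tr}\,\Sigma_W\ge(1-o(1))\,\mathrm{tr}\,\Sigma_B.$$
*Nevertheless $\delta\to0$, $S\le C$ and $c\le s\le s_1\le C$, where $c,C>0$ depend only on $L$. Condition (2) holds with $\kappa=1$ whenever $e^\alpha\ge K+1$.*

*(ii) Approximate collapse is not sufficient. For every integer $r\ge1$ there is a two-layer ReLU network with zero MSE loss and exact DNC in its hidden layer, with the following property. As $n\to\infty$, every neighborhood of it contains a network with*
$$\lambda_{rK(K-1)}(\mathrm{Hess})\ge\frac1{32Kr}.$$
*This holds uniformly in $d\ge K+r$.*

*(iii) The scale $p\asymp Nd$ is sharp. Let $d\to\infty$, $\log N=o(d)$ and $1\le q\le n/2$. There is a model with $p=qd+K^2+1$ that satisfies the hypothesis of Theorem 3.1 with $A=O(1)$ and $R,D=O(\sqrt p)$. At some $\theta\in\Theta$ it has zero MSE loss and*
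$$\lambda_{K^2+1}(\mathrm{Hess})\ge\frac q{3N}\asymp\frac p{Nd}.$$

The proof is in Appendix D. The network in (i) has exactly $K^2$ outliers under MSE. Under CE with $K$ large and $\alpha\gg K^2$, it has $K$ outliers, a separate mini-bulk of size $K(K-2)$, and a separate bulk. Part (ii) shows that the count $K^2$ at a ReLU DNC solution is unstable. Such a solution places whole classes on the kinks of the activation.

## 6 Concluding Remarks

For concentrated classes, the bulk–outlier structure has two separate causes. Concentration spreads the within-class variation of the gradients over many directions, which keeps the bulk small. Fitting the labels makes the class-mean gradients linearly independent, which creates the outliers. Softmax then splits the outliers into two scales. None of these steps depends on how the network was trained, and none requires collapse.

**Limitations:** Concentration is an idealization of real data, and our constants can grow exponentially with depth. For ReLU we do not prove that training keeps the clipping defect small. Theorem 4.4 covers a fixed number of steps and does not prove that SGD reaches small loss. In the feature-learning scaling it gives a vanishing bulk for $G$, while the Hessian carries the additional term (1). For CE with one-hot labels, condition (2) and a lower bound on $s$ are hypotheses. Isolating exactly $K$ top eigenvalues also requires a bound on $s_1/s$.

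## A Motivating the Data Model

The uniform law on a sphere of radius at most one in $\mathbb R^d$ is $\sigma$-concentrated with $\sigma^2=O(1/d)$. So are $\mathcal N(\mu,I/d)$ and every density $e^{-V}$ with $\nabla^2V\succeq dI$ (Ledoux, 2001). A $\Lambda$-Lipschitz map multiplies $\sigma$ by at most $\Lambda$. The assumption therefore survives projection onto the unit ball, and it covers the outputs of Lipschitz class-conditional generative models. It does not imply linear separability, since two concentric spheres satisfy it.

If the data consist of $K'$ concentrated components, several per class, the proofs of Theorem 3.1 and Lemma B.2 apply with components in place of classes. They give at most $KK'$ outliers.

## B General Network Proofs

The supporting lemmas are in Appendix B.5.

### B.1 Proof of Theorem 3.1

Apply Lemma B.1 to each of the $K$ maps $\nabla_\theta f_k$. The total failure probability is at most $Ke^{-2p}\le e^{-p}$. Since $\mathbb EJ_i$ is constant on each class, every unit vector $v$ satisfies
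$$\mathrm{Av}_i\|(J_i-\mathbb EJ_i)v\|^2=\mathrm{Av}_i\|(J_i-\bar J_{c(i)})v\|^2+\tfrac1K\|(\mathcal J-\mathbb E\mathcal J)v\|^2.$$
The left side is a sum of $K$ terms, each bounded by the lemma. Take the supremum over $v$ in each term on the right. ∎

### B.2 Proof of Theorem 3.2

Since $Q_i=I$, the cross terms cancel, and
$$G=K^{-1}\mathcal J^T\mathcal J+\mathrm{Av}_i(J_i-\bar J_{c(i)})^T(J_i-\bar J_{c(i)}).$$
By (1) and Cauchy–Schwarz, $\|E\|\le S\sqrt{2K\mathcal L}$. This proves the norm bound. Weyl's inequality gives the bound for $j>K^2$.

Let $M$ have the class means of $h$ as its columns. The columns of $\mathcal J$ belonging to $W$ contribute $M^TM\otimes I_K$ to $\mathcal J\mathcal J^T$. The other columns contribute a positive semidefinite matrix. Hence
$$s\ge\min_{\|u\|=1}\|Mu\|.\tag{4}$$
Column $c$ of $WM-I$ is $\mathrm{Av}_{i\in c}r_i$, so $\|WM-I\|_F^2\le2K\mathcal L\le\frac14$. It follows that $s\ge1/(2\|W\|)$. Weyl's inequality now gives the lower bound on $\lambda_{K^2}$.

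Finally, let $P$ project onto the row space of $\mathcal J$, and let $\mathrm{Hess}\,v=\nu v$ with $\|v\|=1$. Then
$$\nu(I-P)v=(I-P)(\mathrm{Hess}-K^{-1}\mathcal J^T\mathcal J)v,$$
which has norm at most $\omega$. Omitting $E$ throughout gives the statements for $G$. ∎

### B.3 Proof of Theorem 3.3

Let $T_c=\sum_{k\ne c}(e_k-e_c)(e_k-e_c)^T$. This is the Laplacian of a star graph. Its eigenvalues are $K$, then $1$ with multiplicity $K-2$, then $0$.

For a sample of class $c$, the form $u^TQ_iu$ is the variance of $u$ under $\pi_i$. It equals $\sum_{k<k'}\pi_{ik}\pi_{ik'}(u_k-u_{k'})^2$, and it is at most the second moment about $u_c$. Thus
$$\pi_{ic}\sum_{k\ne c}\pi_{ik}(u_k-u_c)^2\le u^TQ_iu\le\sum_{k\ne c}\pi_{ik}(u_k-u_c)^2.$$
By (2), we have $\pi_{ic}\ge\frac12$ and $\|Q_i\|\le2\kappa\varepsilon$. The class average $\bar Q_c$ satisfies
$$\frac\varepsilon{2\kappa K}T_c\preceq\bar Q_c\preceq\frac{\kappa\varepsilon}KT_c.$$
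Put $\mathbf T=\bigoplus_cT_c$. The matrix $G_0$ of Lemma B.2 then satisfies
$$\frac\varepsilon{2\kappa K^2}\mathcal J^T\mathbf T\mathcal J\preceq G_0\preceq\frac{\kappa\varepsilon}{K^2}\mathcal J^T\mathbf T\mathcal J.$$
In particular, $\operatorname{rank}G_0\le K(K-1)$.

The nonzero eigenvalues of $\mathcal J^T\mathbf T\mathcal J$ are those of $\mathbf T^{1/2}\mathcal J\mathcal J^T\mathbf T^{1/2}\succeq s^2\mathbf T$. Therefore
$$\lambda_K(G_0)\ge\frac{s^2\varepsilon}{2\kappa K},\qquad\lambda_{K(K-1)}(G_0)\ge\frac{s^2\varepsilon}{2\kappa K^2}.$$
Also, $\mathbf T$ is bounded above by $I$ plus a matrix of rank $K$. So, for $1\le j\le K(K-1)$,
$$\lambda_{K+j}(G_0)\le\kappa\varepsilon s_j^2/K^2.\tag{5}$$
Lemma B.2 with $\rho=2\kappa\varepsilon$ gives (i)–(iii) and the eigenvector bound.

For (a), insert $\|r_i\|_1=2(1-\pi_{i,c(i)})/\alpha$ into (1).

For (b), the identity $\pi_i=y_i$ gives $E=0$ and (2) with $\kappa=1$. It also gives $f(x_i)=(\gamma/\alpha)e_{c(i)}$ up to a multiple of $\mathbf 1$. With $\Pi=I-\mathbf 1\mathbf 1^T/K$, we obtain $\Pi WM=(\gamma/\alpha)\Pi$, and so
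$$\|\Pi u\|\le(\alpha\|W\|/\gamma)\|Mu\|.$$
The constant feature gives $\|(I-\Pi)u\|\le|\mathbf 1^Tu|\le\|Mu\|$. Add the squares of these two inequalities and use (4). ∎

### B.4 Proof of Theorem 3.4

Let $g=\alpha\nabla\mathcal L=\mathrm{Av}_iJ_i^T(\pi_i-y_i)$. For a sample of class $c$ and any $u\in\mathbb R^K$,
$$\langle\pi_i-y_i,u\rangle=-\mathrm{Cov}_{\pi_i}(u,e_c)/\pi_{ic}.$$
By Cauchy–Schwarz,
$$\langle\pi_i-y_i,u\rangle^2\le\frac{1-\pi_{ic}}{\pi_{ic}}\,u^TQ_iu\le2\kappa\varepsilon\,u^TQ_iu.$$
Taking $u=J_iv$ and averaging gives $\langle g,v\rangle^2\le2\kappa\varepsilon\,v^TGv$.

Let $v$ be a unit vector orthogonal to the top $K+j-1$ Hessian eigenvectors. By (5) and Lemma B.2,
$$v^TGv\le\lambda_{K+j}(\mathrm{Hess})+\|E\|\le2\kappa\varepsilon s_j^2/K^2+3\omega.$$
Using Theorem 3.3(a), the component of $g$ outside the top eigenspace has squared norm at most
$$4\kappa^2\varepsilon^2\big(s_j^2/K^2+3(\delta^2+S/\alpha)\big).\tag{6}$$

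For a lower bound on $\|g\|$, stack the class means of $\pi_i-y_i$ into $\bar r\in\mathbb R^{K^2}$. Then
$$g=K^{-1}\mathcal J^T\bar r+\mathrm{Av}_i(J_i-\bar J_{c(i)})^T(\pi_i-y_i).$$
By (2), entry $(c,c)$ of $\bar r$ has magnitude at least $\varepsilon/(2\kappa)$. The first term therefore has norm at least $s\varepsilon/(2\kappa\sqrt K)$. Since $\|\pi_i-y_i\|\le\sqrt2\kappa\varepsilon$, the second has norm at most $\sqrt2\kappa\varepsilon\delta\le s\varepsilon/(4\kappa\sqrt K)$. Hence $\|g\|^2\ge s^2\varepsilon^2/(16\kappa^2K)$. Divide (6) by this bound. ∎

### B.5 Supporting Lemmas

**Lemma B.1.** *Let $\Theta$ lie in a ball of radius $R$ in $\mathbb R^p$. Let $F(x;\theta)$ take values in a Euclidean space of dimension at most $p$, and be $A$-Lipschitz in $x$ and $D$-Lipschitz in $\theta$. With probability at least $1-e^{-2p}$, for all $\theta\in\Theta$ and all unit $v$,*
$$\mathrm{Av}_i\langle F(x_i;\theta)-\mathbb EF(x_i;\theta),v\rangle^2\le C\sigma^2A^2\Big(1+\frac pN\log\Big(2+\frac{RD}{\sigma A}\Big)\Big).$$

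**Proof.** Fix $\theta$ and $v$, and call the inner products $\zeta_i$. For an independent standard normal $w$, Definition 2.1 gives
$$\mathbb E\,e^{\zeta_i^2/(4\sigma^2A^2)}=\mathbb E\,e^{w\zeta_i/(\sqrt2\sigma A)}\le\mathbb E\,e^{w^2/4}=\sqrt2.$$
By independence and Markov's inequality,
$$\mathbb P\big(\mathrm{Av}_i\zeta_i^2>4\sigma^2A^2(\tfrac12+u/N)\big)\le e^{-u}.$$

Choose a $(\sigma A/D)$-net in $\Theta$ with at most $(1+2RD/(\sigma A))^p$ points, and a $\frac12$-net of the unit sphere with at most $5^p$ points. Take
$$u=p\big(2+\log5+\log(1+2RD/(\sigma A))\big).$$
With probability at least $1-e^{-2p}$, the bound holds at all pairs of net points.

For fixed $\theta$, the map $v\mapsto(\mathrm{Av}_i\zeta_i^2)^{1/2}$ is a seminorm. Its supremum on the sphere is therefore at most twice its maximum on the net. Moving $\theta$ to its nearest net point changes each $\zeta_i$ by at most $2\sigma A$. ∎

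**Lemma B.2.** *Suppose $0\preceq Q_i\preceq\rho I$. Put $\bar Q_c=\mathrm{Av}_{i\in c}Q_i$, $G_0=K^{-1}\sum_c\bar J_c^T\bar Q_c\bar J_c$ and $\omega=\rho\delta^2+\|E\|$. Then, for all $j$,*
$$\tfrac12\lambda_j(G_0)-\omega\le\lambda_j(\mathrm{Hess})\le2\lambda_j(G_0)+2\omega,$$
*and $|\lambda_j(\mathrm{Hess})|\le\omega$ for $j>\operatorname{rank}G_0$. A unit eigenvector with eigenvalue $\nu>\omega$ is within $3\sqrt{\omega/\nu}$ of the row space of $\mathcal J$.*

**Proof.** Let $X$ and $X_0$ stack the blocks $Q_i^{1/2}J_i/\sqrt N$ and $Q_i^{1/2}\bar J_{c(i)}/\sqrt N$, respectively. Then $G=X^TX$, $G_0=X_0^TX_0$ and $\|X-X_0\|\le\sqrt\rho\,\delta$. Weyl's inequality for singular values gives
$$\big|\lambda_j(G)^{1/2}-\lambda_j(G_0)^{1/2}\big|\le\sqrt\rho\,\delta.$$
The eigenvalue claims follow from $(a+b)^2\le2a^2+2b^2$ and $|\lambda_j(\mathrm{Hess})-\lambda_j(G)|\le\|E\|$.

Let $P$ project onto the row space of $\mathcal J$, so that $(I-P)X_0^T=0$. The eigenvector $v$ satisfies $\|Xv\|^2\le\nu+\|E\|\le2\nu$ and
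$$\nu(I-P)v=(I-P)\big((X-X_0)^TXv+Ev\big).$$
The right side has norm at most $\sqrt{2\nu\omega}+\omega\le3\sqrt{\nu\omega}$. ∎

## C Deep Network Proofs

In C.1 and C.2, constants depend only on $B$ and $L$.

### C.1 Proof of Theorem 4.1

In both cases, $|\Gamma(z,a)|\le|a|$ and
$$|\Gamma(z,a)-\Gamma(z',a')|\le\Lambda|z-z'|+|a-a'|.$$
Keep the forward pass unchanged, and define a clipped backward pass by
$$b_L^*=e_k,\qquad b_l^*=\Gamma(z_l,W_{l+1}^Tb_{l+1}^*),\qquad g_k^*=(b_l^*h_{l-1}^T)_{l\le L}.$$
On $\Theta_B$ we have $\|h_l\|\le B^l$ and $\|a_l\|,\|b_l\|,\|b_l^*\|\le B^{L-l}$.

*The clipped gradient is Lipschitz.* Compare $(x,\theta)$ with $(x',\theta')$, and put $\vartheta=\|x-x'\|+\|\theta-\theta'\|$. Forward induction gives $\|h_l-h_l'\|\le\|z_l-z_l'\|\le C\vartheta$. In the backward direction,
$$\|b_l^*-b_l^{*\prime}\|\le\Lambda\|z_l-z_l'\|+B^L\vartheta+B\|b_{l+1}^*-b_{l+1}^{*\prime}\|.$$
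Hence $\|g_k^*-g_k^{*\prime}\|\le C\Lambda\vartheta$.

The set $\Theta_B$ lies in the ball of radius $B\sqrt p$. Apply Lemma B.1 to the $K$ maps $g_k^*$ with $A=D=C\Lambda$, and to the $L$ maps $h_0,\dots,h_{L-1}$ with $A=D=C$. The failure probability is at most $(K+L)e^{-2p}\le e^{-p}$. On the resulting event, for all $\theta\in\Theta_B$ and unit $v$,
$$\mathrm{Av}_i\langle g_k^*(x_i)-\mathbb Eg_k^*(x_i),v\rangle^2\le C\Lambda^2\Delta^2,\qquad\|\Sigma_W(h_l)\|\le C\Delta^2.\tag{7}$$
The second bound uses the fact that the sample mean minimizes squared deviations.

*The true gradient is close to it.* Since $\Gamma$ is 1-Lipschitz in $a$,
$$\|b_l-b_l^*\|\le\|b_l-\Gamma(z_l,a_l)\|+B\|b_{l+1}-b_{l+1}^*\|.$$
It follows that $\mathrm{Av}_i\|\nabla_\theta f_k(x_i)-g_k^*(x_i)\|^2\le C\eta_\Lambda^2$. Centering each class at $\mathbb Eg_k^*$ instead of its sample mean can only increase squared deviations. Therefore
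$$\delta^2\le\sup_{\|v\|=1}\sum_k\mathrm{Av}_i\langle\nabla_\theta f_k(x_i)-\mathbb Eg_k^*(x_i),v\rangle^2\le CK(\Lambda\Delta+\eta_\Lambda)^2.$$

*The bound on $S$.* Differentiate along a unit direction $(V_1,\dots,V_L)$. Forward induction gives $\|\dot z_l\|,\|\dot h_l\|\le C$. The second derivatives obey
$$\ddot z_l=W_l\ddot h_{l-1}+2V_l\dot h_{l-1},\qquad\ddot h_l=\phi'(z_l)\odot\ddot z_l+\phi''(z_l)\odot\dot z_l\odot\dot z_l.$$
Unrolling the recursion,
$$\ddot f_k=2\sum_{l\le L}\langle b_l,V_l\dot h_{l-1}\rangle+\sum_{l<L}\langle a_l,\phi''(z_l)\odot\dot z_l\odot\dot z_l\rangle.$$
The first sum has magnitude at most $C$. The second has magnitude at most $C\beta\max_l\|a_l\|_\infty$, and vanishes for ReLU. ∎

### C.2 Proof of Theorem 4.2

Write $\tilde h_i=h_{l-1}(x_i)-\mu_{c(i)}^{(l-1)}$. For any vectors $u_i$, and an average over any set of samples, the inequality $\|UH^T\|_F\le\|U\|_F\|H\|$ gives
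$$\|\mathrm{Av}\,u_i\tilde h_i^T\|_F\le(\mathrm{Av}\|u_i\|^2)^{1/2}\,\|\mathrm{Av}\,\tilde h_i\tilde h_i^T\|^{1/2}.$$

For the first claim, average over class $c$ with $u_i=b_l(x_i)$. The covariance of one class is at most $K\Sigma_W$, so (7) applies.

For the second, write $\nabla_{W_l}\mathcal L=\mathrm{Av}_i\,u_ih_{l-1}(x_i)^T$, where $u_i$ is the backpropagated residual and $\|u_i\|\le B^L\|r_i\|$. Multiplication by $I-P_{l-1}$ removes the class means, and (7) applies again. ∎

### C.3 Proof of Theorem 4.3

We first build a network with small objective. Let $M_0$ have the population class means $m_c$ as its columns, and choose $t$ with $\phi(t)\ne0$. Padding with zeros, set
$$W_1=tM_0^+,\qquad W_l=\frac t{\phi(t)}I_K\quad(1<l<L),\qquad W_L=\frac1{\phi(t)}I_K.$$
This network has $\|\theta\|\le C$ and $f(m_c)=e_c$. It also satisfies $\|f(x)-e_c\|\le C\|W_1(x-m_c)\|$.

Apply Lemma B.1 to $F(x)=x$, and sum over the $K$ nonzero rows of $W_1$. With probability at least $1-e^{-2p}$, this network has $\mathcal L\le C\Delta^2\le C\lambda$. The minimum of the objective is then at most $C_1\lambda$ for a deterministic $C_1\ge1$.

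Every minimizer therefore has $\mathcal L\le C_1\lambda$ and lies in $\Theta_B$ with $B=\sqrt{2C_1}$. Apply Theorem 4.1 with $\Lambda=1+\beta B^L$, for which the defect is zero. It gives $\delta^2\le C\lambda$ and $S\le C$. For $\lambda_0$ small enough, Theorem 3.2 applies with $\omega\le C\sqrt\lambda\le1/(8KB^2)$. The claim follows with $c=1/(8KB^2)$. ∎

### C.4 Proof of Theorem 4.4

Here $\beta=\beta_0\sqrt m$, where $\beta_0$ bounds $|\phi_0''|$. It suffices to show that $\theta_t\in\Theta_B$ for a constant $B$, and that
$$\sqrt m\,\|a_l\|_\infty\le(\log m)^{C'}\tag{8}$$
for all samples, outputs, layers and steps $t\le T$. Theorem 4.1 then applies with the deterministic choice $\Lambda=1+\beta_0(\log m)^{C'}$ and zero defect. Its uniformity accounts for the dependence of $\theta_t$ on the data.

We use two standard facts.

- A matrix with independent $\mathcal N(0,1/m)$ entries and both dimensions at most $m$ has norm above 3 with probability at most $e^{-m/2}$ (Davidson and Szarek, 2001).
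- If $Z$ is standard Gaussian and $\mathbb P(Z\in U)\ge\frac12$, then $\mathbb P(\mathrm{dist}(Z,U)>u)\le e^{-u^2/2}$ (Ledoux, 2001).

Condition on the data, step sizes and batches, and write $Z=\sqrt m\,\theta_0$. Let $\Omega_0$ be the set of $Z$ for which $\theta_0\in\Theta_3$. For both losses, $r_i$ is 1-Lipschitz in $f$ and $\|r_i\|\le\|f(x_i)\|+2$. The gradient norm on any $\Theta_{B'}$ is thus bounded in terms of $B'$ and $L$. By induction on $t$, there is a constant $B$ with $\theta_t\in\Theta_B$ for all $t\le T$ on $\Omega_0$.

Order the pairs $(t,l)$ by increasing $t$, and within a step by decreasing $l$. Call them stages $j=1,\dots,(T+1)(L-1)$. The vectors of stage $(t,l)$ are the vectors $a_l$ at $\theta_t$, over all samples and outputs. We choose levels $1=M_0\le M_1\le\cdots$ inductively, and set
$$\Omega_j=\Omega_{j-1}\cap\{\sqrt m\|a\|_\infty\le M_j\text{ for every vector }a\text{ of stage }j\}.$$

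*Step 1: vectors of stage $j$ are Lipschitz on $\Omega_{j-1}$.* For $\theta,\theta'\in\Theta_B$, the forward quantities and residuals differ by at most $C\|\theta-\theta'\|$. The backward quantities satisfy
$$\|a_l-a_l'\|\le C\|\theta-\theta'\|+B\|b_{l+1}-b_{l+1}'\|,$$
$$\|b_l-b_l'\|\le\|a_l-a_l'\|+\beta_0\sqrt m\,\|a_l\|_\infty\|z_l-z_l'\|.$$
Take $Z,Z'\in\Omega_{j-1}$. By these inequalities, each training step completed before stage $j$ multiplies the parameter distance by at most $CM_{j-1}$. Within the current step, the bound for $a_l$ uses sup norms only from higher layers, which belong to earlier stages. Every vector $a$ of stage $j$ therefore satisfies
$$\sqrt m\,\|a(Z)-a(Z')\|\le(CM_{j-1})^{T+1}\|Z-Z'\|.\tag{9}$$
This compares two points directly, so $\Omega_{j-1}$ need not be convex.

*Step 2: each coordinate is typically small.* Permuting the neurons of a hidden layer preserves the law of $Z$, commutes with training and preserves $\Omega_{j-1}$. It also permutes the coordinates of the vectors $a$ in that layer. Since $\|a\|\le B^L$ on $\Omega_{j-1}$, each coordinate $a^{(\iota)}$ satisfies
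$$\mathbb E\big[m\,|a^{(\iota)}|^2\,\mathbf 1_{\Omega_{j-1}}\big]\le B^{2L}.$$
If $\mathbb P(\Omega_{j-1})\ge\frac34$, Markov's inequality shows that
$$U=\Omega_{j-1}\cap\{\sqrt m\,|a^{(\iota)}|\le2B^L\}$$
has probability at least $\frac12$.

*Step 3: all coordinates are small.* Outside an event of probability $e^{-(\log m)^2/2}$, the point $Z$ is within $\log m$ of $U$. If also $Z\in\Omega_{j-1}$, then (9) gives
$$\sqrt m\,|a^{(\iota)}|\le M_j:=2B^L+(CM_{j-1})^{T+1}\log m.$$
A union bound over samples, outputs and coordinates yields
$$\mathbb P(\Omega_{j-1}\setminus\Omega_j)\le NKm\,e^{-(\log m)^2/2}.$$

There are boundedly many stages, and $N\le m^q$. For large $m$ the induction therefore continues through every stage, with total failure probability $o(1/m)$. The last level is at most a fixed power of $\log m$, which proves (8). ∎

## D Proof of Theorem 5.1

**(i)** Let $t_0=\frac12$ and $t_l=\tanh t_{l-1}$. Take $W_l=I_d$ for $l<L$, and $W_L=[I_K,0]/t_{L-1}$. Then $h_l=(t_le_c,\tanh^{\circ l}\xi)$ and $f=e_c$.

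The operator norms are bounded by some $B=B(L)$. With $\Lambda=1+B^L$, the clipping in Appendix C.1 is inactive on the whole unit ball, so $g_k^*=\nabla_\theta f_k$. Theorems 3.1 and 4.1 give $\delta\to0$, $\|\mathcal J-\mathbb E\mathcal J\|\to0$ and $S\le C$.

By concavity, $|\tanh^{\circ l}u|\ge2t_l|u|$ for $|u|\le\frac12$. The second block of $h_l$ thus has norm at least $t_l$. Its expectation is zero by symmetry, and its sample class means tend to zero by Lemma B.1. Hence $\mathrm{tr}\,\Sigma_W\ge t_l^2-o(1)$, while $\mathrm{tr}\,\Sigma_B\le t_l^2+o(1)$.

For output $k$, each $b_l$ is a multiple of $e_k$ that does not depend on $\xi$. Every layer block of row $(c,k)$ of $\mathbb E\mathcal J$ is therefore a multiple of $e_ke_c^T$. The rows are orthogonal, with norms between $t_{L-1}$ and $C$. This bounds $s$ and $s_1$.

Finally, every wrong class has probability $1/(e^\alpha+K-1)$. So (2) holds with $\kappa=1$ and $\varepsilon=K/(e^\alpha+K-1)\le\frac12$.

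**(ii)** Index the hidden neurons by $(k,j)$ with $k\le K$ and $j\le r$. Writing $x^{(k)}$ for the $k$th input coordinate, set
$$z_{kj}=\frac{2x^{(k)}+\tau\xi_j}{\sqrt r},\qquad f_k=\frac1{\sqrt r}\sum_j(z_{kj})_+.$$
At $\tau=0$, every sample of class $c$ has feature vector $e_c\otimes\mathbf 1_r/\sqrt r$. These vectors are orthonormal and are the rows of $W_2$. The loss is zero and DNC is exact.

Now take $0<\tau<1$. Almost surely no pre-activation vanishes. For $c\ne k$, consider the $r$ weights from input coordinate $c$ to the neurons $(k,j)$. They affect only output $k$ on samples of class $c$, with derivatives $\mathbf 1\{\xi_j>0\}/(2\sqrt r)$.

The principal submatrix of $G$ on these $rK(K-1)$ weights is thus block diagonal, with blocks
$$\frac1{4Kr}\mathrm{Av}_{i\in c}\,u_iu_i^T,$$
where each $u_i$ consists of $r$ independent fair bits. We have $\mathbb E\,u_iu_i^T\succeq I/4$. By the law of large numbers and Cauchy interlacing, $\lambda_{rK(K-1)}(G)\ge1/(20Kr)$ with probability tending to one. This event does not depend on $\tau$, and its probability does not depend on $d$. By (1), $\|E\|=O(\tau)$, so the claim holds for all small $\tau>0$.

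**(iii)** Fix a smooth $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[\frac1{16},\infty)$. With parameters $W\in\mathbb R^{K\times K}$, $t\in\mathbb R$ and $u_1,\dots,u_q\in\mathbb R^d$, define
$$f(x)=2W(x^{(1)},\dots,x^{(K)})^T+t\,e_1\sum_{j\le q}\psi(\|x-u_j\|^2).$$
Let $\Theta$ consist of the points with $W=I$, $t=0$, and the $u_j$ in the unit ball at mutual distances at least $\frac12$. On $\Theta$ the loss is zero and the derivatives in $u_j$ vanish. The bumps do not overlap, so $A=O(1)$. Also $R,D=O(\sqrt p)$.

Since $\log N=o(d)$, concentration on the sphere gives $\langle\xi_i,\xi_{i'}\rangle\le\frac18$ for all $i\ne i'$ with probability tending to one. The samples are then at mutual distances at least $\frac12$. Place the $u_j$ at $q$ samples of class 1.

On the coordinates $(W,t)$, the Hessian is the direct sum of $K^{-1}I_{K^2-1}$ and the block
$$\frac1N\begin{pmatrix}n&q\\q&q\end{pmatrix}$$
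belonging to $(W_{11},t)$. The smaller eigenvalue of this block is at least its determinant divided by its trace, which is
$$\frac{q(n-q)}{N(n+q)}\ge\frac q{3N}.$$
Cauchy interlacing completes the proof. ∎
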